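# Deep Density-Ratio Fitting With Lipschitz Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound of Gao, Huang, Jiao, Liu, Lu and Yang (2020) for least-squares density-ratio fitting with ReLU networks near a low-dimensional manifold. The ratio is approximated from below by a maximum of cones centered on the manifold. This function is exactly a ReLU network, and it fits inside the prescribed architecture. The stochastic error is controlled by counting level sets. No random projection, network approximation theorem, contraction principle or chaining is needed. We keep the estimator, the architecture, the rate and the universal constant, slightly improve the prefactor, and make explicit how close to the manifold the support must be.

## 1 Introduction

Ratios of probability densities are used throughout statistics and machine learning, from covariate shift correction to generative modeling. In the Euler particle transport method of Gao et al. (2020), every step moves the particles along the gradient of a fitted ratio. The main result of that paper, Theorem 4.1, concerns a ratio that is bounded by $B$, is $L$-Lipschitz, and is supported near an $\mathfrak m$-dimensional manifold in $[-c,c]^m$. It bounds the mean squared error of the deep least-squares estimator by
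$$C(B^2+cLm\mathcal M)\,n^{-2/(2+\mathcal M)},$$
where $C$ is universal and $\mathcal M$ is an effective dimension with $\mathfrak m\ll\mathcal M\ll m$.

The existing proof rests on two groups of results. The approximation error is handled by a nearly isometric random projection of the manifold (Baraniuk and Wakin, 2009), followed by the bit-extraction networks of Shen et al. (2020). The stochastic error is handled by symmetrization, contraction, comparison with Gaussian complexity, chaining, an entropy estimate, and the VC-dimension theorem of Bartlett et al. (2019).

We observe that the hypothesis $\mathfrak m\ll\mathcal M$ leaves room for a much cruder argument. The networks are large enough to store a fine net of the manifold in the original coordinates, so one explicit formula gives the approximation. They are also small enough that a count at a single scale controls the stochastic error. We quote only two classical facts, Warren's bound on sign patterns of polynomials and the Vapnik–Chervonenkis inequality. Neither concerns networks, manifolds or density ratios.

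One qualification is necessary. Gao et al. take the distance $\epsilon$ from the manifold to be sufficiently small in their proof, but omit this condition from their statement. The statement is false without it (Remark 3.1). We prove a bound for every $\epsilon$, which gives theirs below an explicit threshold.

## 2 Deep density-ratio fitting

Throughout, $\sigma(a)=\max\{a,0\}$, $\|\cdot\|$ is the norm of $L^2(\nu)$, logarithms are natural, and $C$ is a universal constant that may change from line to line.

**The estimator.** Let $\nu$ have density $p$ on $\mathbb R^m$, and let $q=rp$ be a second probability density. In particular,
$$\int r\,d\nu=1. \tag{2.1}$$
For $n\ge2$, we observe i.i.d. samples $X_1,\dots,X_n$ from $p$ and $Y_1,\dots,Y_n$ from $q$. The estimator $\widehat R$ is any measurable minimizer over a class $\mathcal H$ of
$$\widehat{\mathfrak B}(R)=\frac1n\sum_{i=1}^n\big[R(X_i)^2-2R(Y_i)\big].$$
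As in the theorem of Gao et al., there is no gradient penalty.

**The networks.** The class $\mathcal H$ consists of the layered ReLU networks $R:\mathbb R^m\to\mathbb R$ with at most $\mathcal D$ hidden layers, width at most $\mathcal W$, size at most $\mathcal S$, and $\|R\|_\infty\le\mathcal B$. The size may count all weights and biases or only the nonzero ones; the proof covers both conventions. We use the values chosen at the end of the proof of Gao et al.:
$$\mathcal D=9\log n+12,\quad \mathcal W=\frac{12\,n^{\frac{\mathcal M}{2(2+\mathcal M)}}}{\log n}+14,\quad \mathcal S=\frac{n^{\frac{\mathcal M-2}{\mathcal M+2}}}{\log^4 n},\quad \mathcal B=2B. \tag{2.2}$$

**The ratio.** Let $\mathfrak M\subseteq[-c,c]^m$ be a compact Riemannian submanifold of dimension $\mathfrak m\ge1$. Let $\mathfrak M_\epsilon$ be the set of points of $[-c,c]^m$ within Euclidean distance $\epsilon$ of $\mathfrak M$. We assume the following.

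**(R)** The ratio satisfies $0\le r\le B$ and vanishes outside $\mathfrak M_\epsilon$. It is $L$-Lipschitz for the Euclidean norm, with $L>0$, on a set $\Omega\supseteq\mathfrak M_\epsilon$ with $\nu(\Omega)=1$.

One may take $\Omega=\mathbb R^m$, or $\Omega=\mathfrak M_\epsilon$ if $\nu$ is concentrated there. By (2.1), $B\ge1$.

**The manifold.** The geometry enters through a single number. By compactness, there is a least $A\in[1,\infty)$ such that, for every $t\in(0,1]$,
$$\mathfrak M\text{ is covered by at most }At^{-\mathfrak m}\text{ balls of radius }c\sqrt m\,t\text{ centered in }\mathfrak M. \tag{2.3}$$

Gao et al. instead use the volume $\mathcal V$, the condition number $1/\tau$ and the geodesic covering regularity $\mathcal R$, and they take $\mathcal M$ of order $\mathfrak m\log(m\mathcal V\mathcal R/\tau)$. Regularity $\mathcal R$ means that at most $\mathcal V(\mathcal R\sqrt{\mathfrak m}/\delta)^{\mathfrak m}$ geodesic balls of radius $\delta$ are needed to cover $\mathfrak M$ (Baraniuk and Wakin, 2009).

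To compare the two descriptions, we fix the implicit conventions. The resolutions are $\delta\le\tau$. Since $m\mathcal V\mathcal R/\tau$ can depend on the unit of length, we choose a unit with $\mathcal V\ge1$. We also take $\tau\le c\sqrt m$. This is automatic if $\mathfrak M$ has no boundary, because the normals at its nearest and farthest points from the origin meet at the origin. Taking $\delta=\tau t$ gives $A\le\mathcal V(\mathcal R\sqrt{\mathfrak m}/\tau)^{\mathfrak m}$. As $m\,\mathfrak m^{\mathfrak m/2}\le m^{\mathfrak m}$, we get
$$\log(mA)\le\mathfrak m\log(m\mathcal V\mathcal R/\tau). \tag{2.4}$$
These conventions are used only for (2.4).

## 3 Estimation error bound

We state the two ingredients first and then the theorem. The proofs are in the appendix.

### 3.1 Approximation from below

**Lemma 3.1.** *Assume (R). Let $K=2^k$, and suppose that every point of $\mathfrak M_\epsilon$ is within Euclidean distance $\rho$ of one of $z_1,\dots,z_K\in\mathfrak M_\epsilon$. Define*
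$$\bar R(x)=\max_{1\le j\le K}\sigma\big(r(z_j)-L\|x-z_j\|_1\big). \tag{3.1}$$

*(i) We have $0\le\bar R\le B$ on $\mathbb R^m$, and $0\le r-\bar R\le\min\{r,\,2L\sqrt m\,\rho\}$ on $\Omega$.*

*(ii) The function $\bar R$ is a ReLU network with $k+2$ hidden layers, width $2mK$, and at most $(6mK)^2$ weights and biases in total.*

The error in (i) is dominated by $r$ itself. It therefore vanishes off $\mathfrak M_\epsilon$, however much mass $\nu$ puts there. Together with (2.1), this domination will also make the squared error linear in $cL$.

### 3.2 Stochastic error

**Lemma 3.2.** *Assume (R), $\mathcal B=2B$ and $1\le\mathcal D,\mathcal W,\mathcal S,m\le n-1$. For every nonrandom $\bar R\in\mathcal H$,*
$$\mathbb E\|\widehat R-r\|^2\le\|\bar R-r\|^2+CB^2\sqrt{\frac{\mathcal S\mathcal D\log n}{n}}.$$

### 3.3 The main theorem

We read the hypothesis $\mathfrak m\ll\mathcal M$ as $\mathcal M\ge8\mathfrak m$. The hypothesis $\mathcal M\ll m$ is not needed.

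**Theorem 3.1.** *Assume (R), (2.2) and $\mathcal M\ge8\mathfrak m$. Suppose that either $\mathcal M\ge\log(mA)$ or $n\ge n_0:=(2700\,mA)^{20}$. Then*
$$\mathbb E\|\widehat R-r\|^2\le C(B^2+cLm)\,n^{-2/(2+\mathcal M)}+4mL^2\epsilon^2. \tag{3.2}$$
*In particular, if $\epsilon\le\sqrt{c\mathcal M/L}\;n^{-1/(2+\mathcal M)}$, then*
$$\mathbb E\|\widehat R-r\|^2\le C(B^2+cLm\mathcal M)\,n^{-2/(2+\mathcal M)}. \tag{3.3}$$

By (2.4), the first alternative holds when $\mathcal M\ge\mathfrak m\log(m\mathcal V\mathcal R/\tau)$. Any other fixed positive multiple in this condition only changes $C$. Thus (3.3) is Theorem 4.1 of Gao et al., with a universal constant and no lower bound on the sample size. The second alternative shows that for large samples $\mathcal M$ need not grow with $m$.

**Remark 3.1.** A restriction on $\epsilon$ cannot be avoided. If $\epsilon>0$ is fixed and $\mathcal M<m$, then no estimator satisfies (3.3) for all $n$ and all bounded Lipschitz ratios with support $\mathfrak M_\epsilon$. See Appendix A.2.

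**Remark 3.2.** The approximation bound of Shen et al. (2020) contains a term proportional to $L\epsilon$, so it yields the stated rate when $\epsilon=O(n^{-1/(2+\mathcal M)})$. The two lemmas cover this whole range. For any fixed $a>0$, if $\epsilon\le a\,n^{-1/(2+\mathcal M)}$ and merely $\mathcal M>2\mathfrak m+2$, then (3.3) holds for all sufficiently large $n$. See Appendix A.2.

## 4 Related work

The closest work is Gao et al. (2020), to whom the theorem is due. Besides shortening their argument, the present proof settles two points in it. First, their approximating network has the width and depth in (2.2), but its size is not compared with $\mathcal S$. A full network of that shape has about $n^{\mathcal M/(2+\mathcal M)}/\log n$ parameters, which exceeds $\mathcal S$. Second, squaring their uniform approximation bound gives $(cL)^2$, whereas the statement has $cL$. Lemma 3.1 gives both the stated size and the stated power.

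Jiao et al. (2023) develop the projection method for regression near a manifold. Zheng et al. (2026) prove nearly minimax bounds for density-ratio estimation with Bregman losses, and also treat approximate manifolds. For regression on exact manifolds, Schmidt-Hieber (2019) and Chen et al. (2019) use charts and partitions of unity. Nakada and Imaizumi (2020) work with covering numbers of the support, as we do. These papers pursue sharper rates or higher smoothness, which our argument does not address.

The individual tools used here are known. Formula (3.1) is the extension formula of McShane (1934), applied to a finite set and truncated at zero. Beck et al. (2019) use such maxima as ReLU approximants in an error analysis. Realizations of logarithmic depth appear in Petersen and Zech (2024) and Hong et al. (2026). The reduction of bounded losses to level sets is due to Vapnik (1998). The layer-by-layer sign count is a crude form of the argument of Bartlett et al. (1998, 2019), which builds on Goldberg and Jerrum (1995).

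Our contribution is to show that these tools suffice for the theorem. The gap between $\mathfrak m$ and $\mathcal M$ pays for the envelope, its one-sidedness gives the prefactor, and the logarithm in $\mathcal M$ absorbs small sample sizes.

## 5 Conclusion and future work

The error bound for deep density-ratio fitting follows from one explicit network and one counting argument. Only the covering property (2.3) is used, so Theorem 3.1 also holds for nonsmooth sets with that property. Like the original theorem, it controls the ratio and not its gradient. A comparably simple analysis of the gradient, which drives the particles in Euler particle transport, would be of interest.

## A Appendix: Proofs

### A.1 Proofs of the lemmas and the theorem

We use the following two facts. The *sign* of a real number $a$ means $\mathbf 1\{a>0\}$.

**(W)** A list of $N\ge1$ polynomials of degree at most $d$ in $s$ real variables, with $d,s\ge1$, has at most $(11Nd)^s$ sign vectors. For $N\ge s$ this follows from the bound $2(2eNd/s)^s$ (Warren, 1968; in this form, Anthony and Bartlett, 1999, Theorem 8.3). For $N<s$ it follows from the trivial bound $2^N$.

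**(VC)** Suppose a countable family $\mathcal A$ of measurable sets picks out at most $\Pi$ subsets from any $n$ points. Then the empirical measure $P_n$ of $n$ i.i.d. draws from any law $P$ satisfies
$$\mathbb E\sup_{E\in\mathcal A}|P_n(E)-P(E)|\le3\sqrt{\log(2\Pi)/n}$$
(Devroye and Lugosi, 2001, Theorem 3.1).

**Proof of Lemma 3.1.** (i) Clearly $0\le\bar R\le B$. For $x\in\Omega$ and every $j$, the Lipschitz condition and $\|\cdot\|_2\le\|\cdot\|_1$ give
$$r(x)-2L\|x-z_j\|_1\le r(z_j)-L\|x-z_j\|_1\le r(x).$$
The right inequality and $r\ge0$ give $0\le\bar R\le r$ on $\Omega$. Hence both functions vanish on $\Omega\setminus\mathfrak M_\epsilon$. For $x\in\mathfrak M_\epsilon$, some $j$ has $\|x-z_j\|_1\le\sqrt m\,\rho$, and the left inequality gives $\bar R(x)\ge r(x)-2L\sqrt m\,\rho$.

(ii) The first hidden layer computes the $2mK$ numbers $\sigma(\pm(x_i-z_{j,i}))$. Since $|a|=\sigma(a)+\sigma(-a)$, the second computes the $K$ terms in (3.1). For $a,b\ge0$ we have $\max\{a,b\}=\sigma(a)+\sigma(b-a)$, so $k$ further layers of widths $K,K/2,\dots,2$ compute their maximum. Including inputs and output, there are $m+2mK+3K-1\le6mK$ nodes. Each node carries at most $6mK$ incoming weights and biases. $\square$

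**Proof of Lemma 3.2.** Put $\mathfrak B(R)=\mathbb E_pR^2-2\mathbb E_qR$, which equals $\|R-r\|^2-\|r\|^2$ because $q=rp$. Since $\mathbb E\widehat{\mathfrak B}(\widehat R)\le\mathbb E\widehat{\mathfrak B}(\bar R)=\mathfrak B(\bar R)$,
$$\mathbb E\|\widehat R-r\|^2-\|\bar R-r\|^2\le\mathbb E\big[\mathfrak B(\widehat R)-\widehat{\mathfrak B}(\widehat R)\big]. \tag{A.1}$$

*Reduction to level sets.* Let $\mathcal A$ be the family of sets $\{R>t\}$ with $R\in\mathcal H$ and $t\in\mathbb R$. Let $\Delta_p$ and $\Delta_q$ be the suprema in (VC) for the two samples. These are unchanged if we restrict to rational $t$ and a countable subset of $\mathcal H$ that is dense for locally uniform convergence, so (VC) applies. For smooth $g$ and $R\in\mathcal H$,
$$g(R(x))=g(-2B)+\int_{-2B}^{2B}g'(t)\,\mathbf 1\{R(x)>t\}\,dt.$$
Taking $g(t)=t^2$ and $g(t)=2t$, and using $B\ge1$, we obtain
$$|\mathfrak B(R)-\widehat{\mathfrak B}(R)|\le8B^2\Delta_p+8B\Delta_q\le8B^2(\Delta_p+\Delta_q). \tag{A.2}$$

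*Counting level sets.* Fix $n$ points. Round $\mathcal D,\mathcal W,\mathcal S$ down, and pad every hidden layer to width $\mathcal W$ with zero parameters. A network then has at most $n^3$ parameter positions. So there are at most $n\cdot n^{3\mathcal S}\le n^{4\mathcal S}$ ways to choose its depth and a list of $\mathcal S$ positions, with repetitions allowed, that includes all nonzero parameters.

Fix one choice and subtract $t$ from the output. Regard $t$ and the listed parameters as at most $2\mathcal S$ real variables. Suppose the signs of all pre-activations in layers $1,\dots,\ell-1$ at the $n$ points are given. Each earlier ReLU then acts as zero or as the identity. Hence the at most $n^2$ pre-activations of layer $\ell$ at these points are fixed polynomials of degree at most $\ell\le n$. By (W), they have at most $(11n^3)^{2\mathcal S}$ sign vectors.

Multiplying over the layers, including the output, shows that $\mathcal A$ picks out at most
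$$\Pi=n^{4\mathcal S}(11n^3)^{2\mathcal S(\mathcal D+1)}$$
subsets. Thus $\log(2\Pi)\le C\mathcal S\mathcal D\log n$, and the lemma follows from (A.1), (A.2) and (VC). $\square$

**Proof of Theorem 3.1.** Write $\eta=n^{-2/(2+\mathcal M)}$, and note that $\mathcal M\ge8$.

If $n<n_0$, then $\mathcal M\ge\log(mA)$ by hypothesis, so
$$\eta^{-1}\le(2700\,mA)^{40/(2+\mathcal M)}\le2700^4e^{40}.$$
In this case (3.2) follows from $|\widehat R-r|\le3B$.

Now let $n\ge n_0$. Apply (2.3) with $t=\eta$, and repeat centers until their number $K$ is a power of two. Lemma 3.1 then applies with
$$K\le2A\eta^{-\mathfrak m},\qquad \rho=\epsilon+c\sqrt m\,\eta.$$

*The envelope belongs to $\mathcal H$.* We have $\mathcal M-2-4\mathfrak m\ge\mathcal M/2-2\ge(\mathcal M+2)/5$ and $\log n\le15n^{1/40}$. Therefore
$$\sqrt{\mathcal S}\,\eta^{\mathfrak m}=\frac{n^{\frac{\mathcal M-2-4\mathfrak m}{2(\mathcal M+2)}}}{\log^2n}\ge\frac{n^{1/10}}{\log^2 n}\ge\frac{n^{1/20}}{225}\ge12mA,$$
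and so $6mK\le\sqrt{\mathcal S}$. This gives the size bound. It also gives the width bound $2mK\le\sqrt{\mathcal S}\le\mathcal W$ and the depth bound $\log_2K+2\le\log_2n+2\le\mathcal D$. As $0\le\bar R\le B$, we conclude that $\bar R\in\mathcal H$.

*Approximation error.* Put $u=r-\bar R$, $a=2L\sqrt m\,\epsilon$ and $b=2cLm\eta$. On $\Omega$ we have $0\le u\le\min\{r,a+b\}$, so
$$u^2\le au+br\le\tfrac12(a^2+u^2)+br.$$
Thus $u^2\le a^2+2br$. Integrating and using (2.1),
$$\|\bar R-r\|^2\le4mL^2\epsilon^2+4cLm\eta.$$

*Stochastic error.* Since $n\ge n_0$ and $\mathcal S\ge(6mK)^2$, the numbers $\mathcal D,\mathcal W,\mathcal S,m$ lie in $[1,n-1]$. Moreover,
$$\frac{\mathcal S\mathcal D\log n}{n}=\eta^2\,\frac{9\log n+12}{\log^3n}\le\eta^2.$$
Lemma 3.2 now gives (3.2). Finally, $\epsilon^2\le c\mathcal M\eta/L$ implies $4mL^2\epsilon^2\le4cLm\mathcal M\eta$, which gives (3.3). $\square$

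### A.2 The role of the radius $\epsilon$

The two arguments below are not used in the proof of Theorem 3.1.

**Proof of Remark 3.1.** This is the standard lower-bound construction for density estimation. Let the two samples be independent and let $p$ be uniform on $\mathfrak M_\epsilon$. Let $r_0$ be the multiple of $\operatorname{dist}(\cdot,\mathbb R^m\setminus\mathfrak M_\epsilon)$ that satisfies (2.1). Fix a closed cube in the interior of $\mathfrak M_\epsilon$; on it, $r_0$ is bounded away from zero.

Split this cube into $J^m$ equal cells with centers $x_j$. Consider the ratios
$$r_0(x)+\sum_j\omega_jJ^{-1}\psi\big(J(x-x_j)\big),\qquad\omega_j\in\{-1,1\}.$$
Here $\psi\ne0$ is a fixed, sufficiently small Lipschitz function with integral zero, chosen so that the $j$th summand is supported in the $j$th cell. All these ratios have support $\mathfrak M_\epsilon$ and satisfy (R) on $\mathbb R^m$, with $B$ and $L$ independent of $J$.

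Changing one $\omega_j$ moves the ratio by a squared $L^2(\nu)$ distance of order $J^{-m-2}$. It moves the law of $Y_1$ by a squared Hellinger distance of the same order, and leaves the law of $X_1$ unchanged. Take $J$ to be a large multiple of $n^{1/(m+2)}$, rounded up. Then the laws of the full data for neighboring sign vectors are within total variation $1/2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then gets at least $J^m/4$ signs wrong in expectation, for some $\omega$. Choosing the nearer sign in each cell turns a ratio estimator into an estimator of $\omega$. So every ratio estimator has worst-case risk at least of order $J^m J^{-m-2}\asymp n^{-2/(m+2)}$. For $\mathcal M<m$ and large $n$, this contradicts (3.3). $\square$

**Proof of Remark 3.2.** Put $h=n^{-1/(2+\mathcal M)}$. By (2.3), at most $Ah^{-\mathfrak m}$ balls of radius $(a+c\sqrt m)h$ cover $\mathfrak M_\epsilon$. Split each ball into pieces of diameter at most $\rho=h/(2L\sqrt m)$; the number of pieces per ball does not depend on $n$. Choose a point of $\mathfrak M_\epsilon$ in each piece that meets it.

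Lemma 3.1 applies with $K=O(h^{-\mathfrak m})$ and gives $\|\bar R-r\|^2\le h^2\le B^2h^2$. Since $\mathfrak m<(\mathcal M-2)/2$, we have $6mK\le\sqrt{\mathcal S}$ for large $n$, and hence $\bar R\in\mathcal H$ as before. Lemma 3.2 yields $\mathbb E\|\widehat R-r\|^2\le CB^2h^2$, which implies (3.3). $\square$
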